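# The Query Cost of Avoiding the Local Minima of the Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is judged by a smooth population risk $F$, yet it can evaluate only an empirical risk $f$, whose local minima may be artifacts of sampling. We study the cost of finding an $\epsilon$-approximate local minimum of $F:\mathbb R^d\to\mathbb R$ from values of $f$ when $\|F-f\|_\infty\le\nu$. Jin, Liu, Ge and Jordan gave a polynomial algorithm for $\nu=O(\epsilon^{1.5}/d)$ and an exponential one for $\nu=O(\epsilon^{1.5})$. We determine the trade-off over the entire range. A single algorithm uses
$$\tilde O(d^2\epsilon^{-1.5})\cdot\exp\big(O(d\nu/\epsilon^{1.5})\big)$$
queries, with polynomial work per query, and every algorithm needs $\exp(\Omega(d\nu/\epsilon^{1.5}))$ queries. In particular, the threshold for polynomial time is $\epsilon^{1.5}\log d/d$. The algorithm needs neither a bounded objective nor a Lipschitz gradient. It rests on two facts: Gaussian smoothing misjudges the Hessian in only a few directions, and a Metropolis walk finds those directions.

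## 1 Introduction

Nonconvex learning problems often have a benign population risk $F$ and a much rougher empirical risk $f$. Sampling can destroy differentiability and create many shallow local minima. What typically survives is a uniform bound
$$\|F-f\|_\infty\le\nu,$$
where $\nu$ decreases with the sample size. An optimizer that tolerates a larger $\nu$ can therefore work with less data.

Jin, Liu, Ge and Jordan (2018) asked how large $\nu$ can be if we want an $\epsilon$-approximate local minimum of $F$. They proved that stochastic gradient descent on a Gaussian smoothing of $f$ succeeds with polynomially many queries when $\nu$ is a small multiple of $\epsilon^{1.5}/d$. They ruled out polynomial algorithms at $\nu\asymp\epsilon^{1.5}\log^2d/d$, and showed that exhaustive search works up to $\nu\asymp\epsilon^{1.5}$. Between these scales little was known. At $\nu=\epsilon^{1.5}/\sqrt d$, for example, the stated lower bounds are quasi-polynomial in $d$ and the upper bound is exponential (see Gong, Zhang and Li, 2022, Table 1).

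This leaves two questions. **(1) Can an efficient algorithm tolerate more error than Gaussian smoothing does? (2) How much error can be tolerated with a given number of queries?**

We answer both. Once the budget $Q$ exceeds a fixed polynomial, the largest tolerable error is
$$\nu^\star(Q)=\Theta\Big(\epsilon^{1.5}\min\Big\{1,\frac{\log Q}{d}\Big\}\Big),$$
with no hidden logarithms. It is attained by an algorithm with polynomial work per query. The same algorithm improves the query complexity in the range that was already tractable, where it uses fewer queries than the known quantum algorithm.

| Setting | Earlier bounds | This paper |
|---|---|---|
| Queries at $\nu=O(\epsilon^{1.5}/d)$ | $\tilde O(d^4\epsilon^{-5})$; quantum $\tilde O(d^{2.5}\epsilon^{-3.5})$ | $\tilde O(d^2\epsilon^{-1.5})$ |
| Largest $\nu$ with $\mathrm{poly}(d)$ queries | between $\epsilon^{1.5}/d$ and $\epsilon^{1.5}\log^2d/d$ | $\Theta(\epsilon^{1.5}\log d/d)$ |
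| Queries at $\nu=\epsilon^{1.5}d^{-a}$, $0<a<1$ | between quasi-polynomial and exponential | $\exp(\Theta(d^{1-a}))$ |

*Table 1. Dependence on $d$ and $\epsilon$. The last two rows assume $1/\epsilon\le\mathrm{poly}(d)$. Earlier query counts are as reported by Gong et al. (2022).*

We also determine the trade-off when the curvature requirement is relaxed independently of the gradient requirement.

### 1.1 Related Work

The closest work is Jin et al. (2018), whose problem we adopt. Gong et al. (2022) extended their upper and lower bounds to quantum algorithms and asked whether the count $\tilde O(d^{2.5}\epsilon^{-3.5})$ can be improved. Our lower bound is a simplified form of the hidden-direction construction of Jin et al., with the width of its uninformative band left as a parameter. Our main contribution is the algorithm that matches it at every width.

For convex $F$, tolerable error has been studied by Belloni et al. (2015), Risteski and Li (2016), and recently Loginov et al. (2026). For nonconvex $F$, Zhang, Liang and Charikar (2017) showed that hitting times of Langevin dynamics are stable under bounded perturbations. In the present normalization their tolerance is $O(\epsilon^2/d^8)$, as computed by Jin et al. We use the same stability principle, which goes back to Holley and Stroock (1987). Our walk, however, runs on the residual of a quadratic model of $f$. The residual is well conditioned, so an inverse temperature of order $d$ suffices.

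Several other components are standard. Hessian estimation by Stein's identity appears in Balasubramanian and Ghadimi (2022). Our corrections are steps of the relaxation method (Motzkin and Schoenberg, 1954). The gradient estimator uses a bound on the inradius of a random polytope, of the kind proved by Giannopoulos and Hartzoulaki (2002). The outer loop is a regularized Newton method in the style of Nesterov and Polyak (2006) and Royer and Wright (2018).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors. Running times count real arithmetic, elementary functions and Gaussian samples at unit cost, and a symmetric eigendecomposition at cost $\mathrm{poly}(d)$.

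**Objectives.** A $C^2$ function $F$ is *$\rho$-Hessian Lipschitz* if $\|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|$ for all $x,y$. It is *$\ell$-gradient Lipschitz* if $\|\nabla^2F\|\le\ell$ everywhere, and *$B$-bounded* if $|F|\le B$.

**Definition 1.** A point $x$ is an *$(\epsilon,\gamma)$-second-order stationary point*, or $(\epsilon,\gamma)$-SOSP, if
$$\|\nabla F(x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2F(x))\ge-\gamma.$$
For $\gamma=\sqrt{\rho\epsilon}$ we call it an *$\epsilon$-SOSP*, or an $\epsilon$-approximate local minimum.

## 3 Main Results

**Assumption A.** The functions $F,f:\mathbb R^d\to\mathbb R$ satisfy:

1. $F$ is $\rho$-Hessian Lipschitz and $F(0)-\inf F\le\Delta$.
2. $f$ is measurable and $\sup_x|F(x)-f(x)|\le\nu$.

**Problem 1.** Given $\rho,\Delta,\nu,\epsilon$ and an oracle for the values of $f$, output an $\epsilon$-SOSP of $F$.

Jin et al. also require $F$ to be $B$-bounded and $\ell$-gradient Lipschitz. Their instances satisfy Assumption A with $\Delta=2B$.

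### 3.1 An algorithm with the optimal exponent

Our method takes regularized Newton steps and negative-curvature steps. The work lies in estimating the derivatives of $F$ from $f$, which Section 4.1 explains. For Problem 1, take $\gamma=\sqrt{\rho\epsilon}$.

> **Algorithm 1 (Newton method with robust estimates).**
> Set $x=0$, $s_0=\epsilon/(8\gamma)$ and $T=2+\lceil700\Delta\gamma/\epsilon^2\rceil$. Repeat at most $T$ times:
>
> 1. Compute estimates $\hat g$ of $\nabla F(x)$ and $\hat H$ of $\nabla^2F(x)$, to accuracies $\epsilon/1000$ and $\gamma/1000$.
> 2. If $\lambda_{\min}(\hat H)<-\gamma/2$, let $s$ be a corresponding eigenvector with $\|s\|=s_0$ and $\hat g^\top s\le0$.
> 3. Otherwise, if $\|\hat g\|\le\epsilon/2$, return $x$.
> 4. Otherwise, let $p=-(\hat H+\gamma I)^{-1}\hat g$ and $s=\min\{1,s_0/\|p\|\}\,p$.
> 5. Set $x\leftarrow x+s$.

The cost is governed by
$$\kappa=d\nu\sqrt{\rho/\epsilon^3}.$$

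**Theorem 2 (Upper bound).** Suppose Assumption A holds with $\nu\le c\sqrt{\epsilon^3/\rho}$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-SOSP of $F$. It makes at most
$$C\,T\,d^2\log^3(2d)\log(T/\delta)\cdot e^{C\kappa}$$
queries. Its running time is at most this bound times $\mathrm{poly}(d,\log(T/\delta))$.

Here $T=O(1+\Delta\sqrt\rho\,\epsilon^{-1.5})$. The main theorem of Jin et al. covers $\kappa$ below a small constant. Theorem 2 remains polynomial for $\kappa=O(\log(dT))$, and its factor $e^{C\kappa}$ is subexponential in $d$ whenever $\nu=o(\sqrt{\epsilon^3/\rho})$. This factor is necessary.

**Theorem 3 (Lower bound).** Let $\nu\le c\sqrt{\epsilon^3/\rho}$ and $\gamma=\sqrt{\rho\epsilon}$, and suppose
$$\Delta\ge C\gamma^3/\rho^2,\qquad B\ge Cd\gamma^3/\rho^2,\qquad\ell\ge C\gamma.\tag{1}$$
There is a distribution over pairs satisfying Assumption A, with $F$ also $B$-bounded and $\ell$-gradient Lipschitz, on which every randomized algorithm making at most $Q$ queries finds an $\epsilon$-SOSP with probability at most $2(Q+1)e^{-c\kappa}$.

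The conditions on $B$ and $\ell$ are those in the lower bound of Jin et al. The exponents in Theorems 2 and 3 agree up to an absolute constant. We have not optimized the constants, which are large, and we do not claim that the polynomial prefactor is optimal.

### 3.2 Information-theoretic limits at every budget

Let $\nu^\star(Q)$ be the supremum of the errors $\nu$ for which some $Q$-query algorithm solves every instance of Problem 1 with probability at least $2/3$.

**Corollary 4.** If $\Delta$ satisfies (1) and $Q\ge CT^2d^4$, then
$$\nu^\star(Q)=\Theta\big(k\sqrt{\epsilon^3/\rho}\big),\qquad k=\min\{1,(\log Q)/d\}.$$
Under (1), the same holds for the subclass of $B$-bounded, $\ell$-gradient Lipschitz functions.

Algorithm 1 attains this tolerance. Unlimited computation between queries can therefore improve it by at most a constant factor.

### 3.3 Extension: Separate gradient and curvature accuracies

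**Theorem 5.** For every $\gamma\ge\sqrt{\rho\epsilon}$, Theorems 2 and 3 hold for finding an $(\epsilon,\gamma)$-SOSP, with $T$ as in Algorithm 1 and
$$\kappa=d\max\Big\{\frac{\rho\nu^2}{\epsilon^3},\ \frac{\rho^2\nu}{\gamma^3}\Big\}.\tag{2}$$
Corollary 4 holds with
$$\nu^\star(Q)=\Theta\Big(\min\Big\{\sqrt{k\epsilon^3/\rho},\ k\gamma^3/\rho^2\Big\}\Big).\tag{3}$$

Taking $\gamma=\sqrt{\rho\epsilon}$ recovers the preceding three results, so the appendices prove Theorem 5.

## 4 Overview of Analysis

### 4.1 Estimating derivatives beyond the smoothing threshold

The upper bound follows from two estimation results. Both hold at any point $x$ under Assumption A, and both procedures use $\mathrm{poly}(d)$ time per query.

**Lemma 6 (Gradient).** If $\nu\le c\sqrt{\alpha^3/\rho}$, then $O(d^2)\exp(Cd\rho\nu^2/\alpha^3)$ queries suffice to find $\hat g$ with $\|\hat g-\nabla F(x)\|\le\alpha$, with probability at least $3/4$.

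**Lemma 7 (Hessian).** If $\nu\le c\alpha^3/\rho^2$, then $O(d^2\log^3(2d))\exp(Cd\rho^2\nu/\alpha^3)$ queries suffice to find a symmetric $\hat H$ with $\|\hat H-\nabla^2F(x)\|\le\alpha$, with probability at least $3/4$.

For the gradient, it is enough to fit a linear function uniformly to central differences in random directions. The Hessian is harder. A rank-one error in the Hessian has only about a $1/d$ share of its effect in a random direction, and the Taylor remainder can be much larger than that.

We improve a Hessian estimate in stages. At each stage we subtract the current estimate from the second differences of $f$ and rescale. The residual has the following form, where $D$ is the rescaled estimation error.

**Definition 8.** For $0\le\eta\le1/200$, an *$\eta$-noisy quadratic with matrix $D$* is a function
$$\phi(u)=u^\top Du+R(u)+\zeta(u).$$
Here $D$ is symmetric with $\|D\|\le2$, and $\zeta$ is measurable with $|\zeta|\le\eta$. The remainder $R$ is $C^2$, with $R(0)=0$, $\nabla R(0)=0$ and $\|\nabla^2R(u)\|\le\|u\|/100$.

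Integration gives $\|\nabla R(u)\|\le\|u\|^2/200$ and $|R(u)|\le\|u\|^3/600$. In particular,
$$|\phi(w)-w^\top Dw|\le1/150\qquad\text{when }\|w\|=1.\tag{4}$$

**Gaussian smoothing errs in few directions.** The bias of the smoothed Hessian can be of order $d\eta$, which is the source of the $1/d$ threshold. The same bound, however, holds in *Frobenius* norm. Only $O(d^2\eta^2)$ eigenvalues of the bias can therefore be of constant size or larger.

**Lemma 9 (Smoothing).** Let $\phi$ be an $\eta$-noisy quadratic with matrix $D$, and let $\delta\in(0,1)$. There is a symmetric $E$ with $\|E\|_{\mathrm F}\le d\eta$ such that $O(d^2(1+d\eta^2)\log(2d)/\delta)$ evaluations of $\phi$ yield a symmetric $\bar Y$ with
$$\Pr\big(\|\bar Y-D-E\|\le1/100\big)\ge1-\delta.$$

**A Metropolis walk finds the remaining directions.** We do not know $E$, but we can search for directions in which the corrected estimate is still wrong.

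> **Algorithm 2 (Walk on $\phi$).**
> Set $\beta=4000d$, $h=1/\beta$, $W=\lceil5\beta^2e^{35+2\beta\eta}\rceil$ and $U(u)=\beta(\phi(u)+\|u\|^2/4)$. Draw $u$ uniformly from $\mathbb B_{1/10}$. Repeat at most $W$ times:
>
> 1. With probability $1/2$, stay at $u$. Otherwise draw $y\sim\mathcal N(u,h^2I)$ and move to $y$ with probability $\min\{1,e^{U(u)-U(y)}\}$.
> 2. If $\|u\|>1$, return $u/\|u\|$.

**Lemma 10 (Walk).** Let $\phi$ be an $\eta$-noisy quadratic with $\lambda_{\min}(D)\le-1/2$. With probability at least $1-e^{-20d}$, Algorithm 2 returns a unit vector $w$ with $\phi(w)\le-1/6$.

Without $\zeta$, the potential $U$ is strongly concave along one direction throughout the unit ball, which forces the walk to leave. The perturbation $\zeta$ increases our bound on the exit time by a factor $e^{O(d\eta)}$. The walk exits at low potential, and the term $\|u\|^2/4$ then implies that $D$ is negative in the exit direction.

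Each such direction gives a rank-one correction. By Lemma 9, only $O(d^2\eta^2)$ corrections are needed per stage, and this number is absorbed into $e^{O(d\eta)}$. Appendix A gives the proofs.

### 4.2 Lower bound

We perturb a periodic function near each of its critical points, using a hidden random unit vector $v$. Every solution is then correlated with $v$. The error budget lets us erase the perturbation on a band around the hyperplane orthogonal to $v$. A band of half-width $\tau$ contains any fixed query with probability at least $1-2e^{-d\tau^2/2}$. Erasing a linear perturbation costs $\tau$, and erasing a quadratic one costs $\tau^2$. These give the two terms in (2). Appendix B has the details.

## 5 Application: Trading Samples for Computation

Suppose $F$ satisfies part 1 of Assumption A, and the empirical risk on $n$ samples obeys $\|F-f\|_\infty\le\sqrt{\mathfrak C/n}$ for a complexity parameter $\mathfrak C$. The polynomial algorithm of Jin et al. requires $n\gtrsim\mathfrak C\rho d^2/\epsilon^3$. For any budget $Q\ge CT^2d^4$, Algorithm 1 succeeds with probability at least $2/3$ once
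$$n\ge\frac{C\,\mathfrak C\rho}{\epsilon^3}\max\Big\{1,\frac d{\log Q}\Big\}^2.$$
This saves a factor of order $\log^2d$ in polynomial time. For $0<a\le1$ and $T\le\mathrm{poly}(d)$, it saves a factor $d^{2a}$ in time $\exp(O(d^a))$. These are sufficient sample sizes only, since Theorem 3 concerns arbitrary bounded errors.

## A Proof of the Upper Bound

We use three standard facts.

**(F1)** (Ball, 1997; Vershynin, 2018.) Let $u$ be uniform on the unit sphere. If $\|w\|\le1$, then $\Pr(|w^\top u|>t)\le2e^{-dt^2/2}$. If $G$ is $L$-Lipschitz on the sphere, then $\Pr(|G(u)-\mathbb EG|>Lt)\le2e^{-cdt^2}$. The sphere has an $a$-net of size at most $(1+2/a)^d$.

**(F2)** (Pisier, 1986.) Let $z\sim\mathcal N(0,I)$, and let $G$ be $C^1$ with gradient of polynomial growth. Then $\mathbb E|G(z)-\mathbb EG|^{16}\le C\,\mathbb E\|\nabla G(z)\|^{16}$.

**(F3)** (Tropp, 2016.) Independent, centered, symmetric $d\times d$ random matrices $Z_i$ satisfy
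$$\mathbb E\Big\|\sum_iZ_i\Big\|^2\le C\log(2d)\Big\|\sum_i\mathbb EZ_i^2\Big\|+C\log^2(2d)\,\mathbb E\max_i\|Z_i\|^2.$$

### A.1 Gaussian smoothing: proof of Lemma 9

For independent $z,z'\sim\mathcal N(0,I)$, put
$$X=\phi(z/\sqrt d)-\phi(z'/\sqrt d),\qquad Y=\tfrac d2\,X\,zz^\top.$$
Let $\bar Y$ be the average of $m\ge d^2$ independent copies of $Y$.

*Bias.* By independence, $\mathbb EY=\frac d2\mathbb E[\phi(z/\sqrt d)(zz^\top-I)]$. Let $G(z)=(\phi-\zeta)(z/\sqrt d)$. Gaussian integration by parts gives $\mathbb E[G(z)(zz^\top-I)]=\mathbb E\nabla^2G(z)$. Hence
$$\mathbb EY=D+\tfrac12\mathbb E(\nabla^2R)(z/\sqrt d)+E,\qquad E:=\tfrac d2\mathbb E[\zeta(z/\sqrt d)(zz^\top-I)].$$
The middle term has norm at most $1/200$. For symmetric $A$ with $\|A\|_{\mathrm F}=1$ we have $\mathbb E(z^\top Az-\operatorname{tr}A)^2=2$, so $\langle E,A\rangle\le d\eta/\sqrt2$ by Cauchy–Schwarz. Thus $\|E\|_{\mathrm F}\le d\eta$.

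*Sampling error.* Put $S^2=1+d\eta^2$. With $u=z/\sqrt d$ we have $\|\nabla G(z)\|\le d^{-1/2}(4\|u\|+\|u\|^2/200)$. By (F2),
$$(\mathbb E|X|^{16})^{1/16}\le C/\sqrt d+2\eta\le CS/\sqrt d.$$
Hölder's inequality now gives
$$\|\mathbb EY^2\|=\tfrac{d^2}4\sup_{\|v\|=1}\mathbb E\big[X^2\|z\|^2(v^\top z)^2\big]\le Cd^2S^2,\qquad(\mathbb E\|Y\|^8)^{1/8}\le Cd^{3/2}S.$$
For $Z_i=Y_i-\mathbb EY$ we have $\mathbb EZ_i^2\preceq\mathbb EY^2$ and $\mathbb E\max_i\|Z_i\|^2\le(m\,\mathbb E\|Z_1\|^8)^{1/4}$. By (F3) and $m\ge d^2$,
$$\mathbb E\|\bar Y-\mathbb EY\|^2\le\frac{Cd^2S^2\log(2d)}m+\frac{Cd^3S^2\log^2(2d)}{m^{7/4}}\le\frac{Cd^2S^2\log(2d)}m.$$
Take $m=\lceil Cd^2S^2\log(2d)/\delta\rceil$ with $C$ large. By Markov's inequality, $\|\bar Y-\mathbb EY\|\le1/200$ with probability at least $1-\delta$. ∎

### A.2 The Metropolis walk: proof of Lemma 10

Let $V=U-\beta\zeta$ be the smooth part of the potential, and put $\mu=e^{-U}$ and $\mu_0=e^{-V}$. These densities are locally bounded, and we do not normalize them. Choose a unit vector $v$ with $v^\top Dv\le-1/2$. We have $\nabla V(0)=0$ and $\|\nabla^2V(u)\|\le\beta(4.5+\|u\|/100)$ everywhere. On $\mathbb B_2$,
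$$\|\nabla V\|\le10\beta,\qquad v^\top\nabla^2V\,v\le\beta\big(-1+\tfrac1{50}+\tfrac12\big)\le-\beta/4.\tag{5}$$

**Step 1: an inequality along $v$.** Let $\psi$ be square integrable and zero outside $\mathbb B_1$. Write $u'=u+hv$ and $\omega=\psi\sqrt{\mu_0}$, and define
$$\mathcal I=\int(\psi(u')-\psi(u))^2\sqrt{\mu_0(u)\mu_0(u')}\,du.$$
Expand the square, use $2\omega(u)\omega(u')\le\omega(u)^2+\omega(u')^2$, and translate the terms containing $\omega(u')^2$. This gives
$$\mathcal I\ge\int\omega(u)^2\Big[e^{(V(u)-V(u+hv))/2}+e^{(V(u)-V(u-hv))/2}-2\Big]du.$$
By $e^a\ge1+a$ and (5), the bracket is at least $\beta h^2/8$ on $\mathbb B_1$. Therefore
$$\mathcal I\ge\frac1{8\beta}\int\psi^2\mu_0.\tag{6}$$

**Step 2: comparison with Gaussian moves.** Let $p$ be the density of $\mathcal N(0,h^2I)$, and set $\Gamma(u,y)=\min\{\mu_0(u),\mu_0(y)\}\,p(y-u)$. Wherever the integrand of $\mathcal I$ is nonzero, both $u$ and $u'$ lie in $\mathbb B_2$, so $|V(u')-V(u)|\le10$. Fix such a $u$, and write $y=u+h\xi$ with $\xi\sim\mathcal N(0,I)$. Taylor's theorem gives
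$$\mathbb E|V(y)-V(u)|\le10\beta h+\frac\beta2\Big(5h^2d+\frac{h^3\,\mathbb E\|\xi\|^3}{100}\Big)\le11.$$
Also $p(y-u')/p(y-u)=e^{v^\top\xi-1/2}$. By Jensen's inequality,
$$\begin{aligned}\int\min\{\Gamma(u,y),\Gamma(u',y)\}\,dy&\ge\mu_0(u)\,\mathbb E\,e^{-10-|V(y)-V(u)|-|v^\top\xi|-1/2}\\&\ge e^{-23}\mu_0(u)\ \ge\ e^{-30}\sqrt{\mu_0(u)\mu_0(u')}.\end{aligned}$$
Substitute this into $\mathcal I$, and use $(\psi(u')-\psi(u))^2\le2(\psi(u')-\psi(y))^2+2(\psi(u)-\psi(y))^2$. We obtain
$$\mathcal I\le4e^{30}\iint(\psi(u)-\psi(y))^2\,\Gamma(u,y)\,du\,dy.\tag{7}$$

**Step 3: the walk exits.** Let $(u_t)$ be the walk without its stopping rule, and let $P$ be its transition operator. It is reversible with respect to $\mu$. It is positive semidefinite on $L^2(\mu)$, because the walk stays put with probability at least $1/2$. Since $e^{-\beta\eta}\le\mu/\mu_0\le e^{\beta\eta}$, inequalities (6) and (7) imply
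$$\begin{aligned}\langle\psi,(I-P)\psi\rangle_\mu&=\frac14\iint(\psi(u)-\psi(y))^2\min\{\mu(u),\mu(y)\}\,p(y-u)\,du\,dy\\&\ge\frac{e^{-2\beta\eta}}{128e^{30}\beta}\int\psi^2\mu.\end{aligned}$$
So the operator $P_1=\mathbf 1_{\mathbb B_1}P\,\mathbf 1_{\mathbb B_1}$ has norm at most $1-\lambda$, where $\lambda=e^{-35-2\beta\eta}/\beta$. Note that $\lambda W\ge5\beta$.

Definition 8 gives $U\le\beta/32$ on $\mathbb B_{1/10}$ and $U\ge-2\beta$ on $\mathbb B_1$. The density of $u_0$ is thus at most $A\mu$, where $A=10^de^{\beta/32}/\operatorname{vol}(\mathbb B_1)$. Consequently
$$\Pr(u_0,\dots,u_W\in\mathbb B_1)\le A\langle\mathbf 1_{\mathbb B_1},P_1^W\mathbf 1_{\mathbb B_1}\rangle_\mu\le10^de^{\beta/32+2\beta-5\beta}\le e^{-\beta}.$$

**Step 4: it exits at low potential.** Since $\mu$ is invariant, every $u_t$ has density at most $A\mu$. Hence
$$\Pr\big(u_t\in\mathbb B_2,\ U(u_t)>\beta/16\big)\le20^de^{-\beta/32}\le e^{-122d}.$$
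A given step has length greater than one with probability at most $\Pr(\|\xi\|>\beta)\le2^{d/2}e^{-\beta^2/4}\le e^{-122d}$. Moreover $W\le6\beta^2e^{35+40d}\le e^{94d}$, because $\eta\le1/200$.

Outside an event of probability $e^{-\beta}+2e^{-28d}\le e^{-20d}$, the walk therefore exits within $W$ steps, at a point $u$ with $1<\|u\|\le2$ and $U(u)\le\beta/16$. Dividing the last inequality by $\beta\|u\|^2$ shows that $w=u/\|u\|$ satisfies
$$w^\top Dw\le-\tfrac14+\tfrac1{16}+\tfrac2{600}+\tfrac1{200}<-0.179.$$
By (4), $\phi(w)\le-1/6$. ∎

### A.3 Estimating the Hessian: proof of Lemma 7

Put $H=\nabla^2F(x)$, $r=\alpha/(200\rho)$ and $\eta=4\nu/(r^2\alpha)=160000\rho^2\nu/\alpha^3$. The hypothesis ensures $\eta\le1/200$. For $L\ge\alpha$ and symmetric $M$, define
$$q(u)=\frac{f(x+ru)+f(x-ru)-2f(x)}{r^2},\qquad\phi_M(u)=\frac{q(u)-u^\top Mu}L.$$
Let $q_F$ be $q$ with $F$ in place of $f$. Then $|q-q_F|\le\alpha\eta$. The function $q_F(u)-u^\top Hu$ vanishes at $0$ together with its gradient, and its Hessian has norm at most $2\rho r\|u\|=\alpha\|u\|/100$. So whenever $\|H-M\|\le2L$, the functions $\pm\phi_M$ are $\eta$-noisy quadratics with matrices $\pm(H-M)/L$.

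**Initial estimate.** For unit $w$ we have $|q(w)-w^\top Hw|\le\alpha/150$. Estimate $H_{ii}$ by $q(e_i)$, and estimate $H_{ij}$ for $i\ne j$ by
$$\tfrac12\big[q((e_i+e_j)/\sqrt2)-q((e_i-e_j)/\sqrt2)\big].$$
This takes $O(d^2)$ queries and gives a symmetric matrix within $d\alpha$ of $H$.

**One stage.** Suppose $L\ge\alpha$ and $\|H-M_0\|\le3L/4$. We reduce the error to $L/2$. Let $\Pi$ be the Frobenius projection onto the convex set
$$\mathcal C=\{M=M^\top:\|M-M_0\|\le L\}.$$
It is computed by clipping the eigenvalues of $M-M_0$. Every $M\in\mathcal C$ satisfies $\|H-M\|\le2L$.

First apply Lemma 9 to $\phi_{M_0}$, and set $M=\Pi(M_0+L\bar Y)$. Then perform at most $\lfloor45d^2\eta^2\rfloor+1\le d^2$ rounds. In each round, run Algorithm 2 on $\phi_M$ and on $-\phi_M$. If either run returns $w$ with $|\phi_M(w)|\ge1/6$, use one such $w$ to update
$$M\leftarrow\Pi\big(M+L\phi_M(w)\,ww^\top\big).$$
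Otherwise end the stage. Its output is the final $M$.

Assume the event of Lemma 9, and set $H^\circ=M_0+L(\bar Y-E)$. Then $\|H^\circ-H\|\le L/100$, so $H^\circ\in\mathcal C$. Projection does not increase Frobenius distance to $H^\circ$. Hence $\|H^\circ-M\|_{\mathrm F}\le Ld\eta$ before the first round.

At an update, put $a=w^\top(H^\circ-M)w/L$ and $b=\phi_M(w)$. By (4), $|a-b|\le\frac1{100}+\frac1{150}=\frac1{60}$. The update reduces $\|H^\circ-M\|_{\mathrm F}^2$ by at least
$$L^2(2ab-b^2)\ge L^2|b|\big(|b|-\tfrac1{30}\big)\ge L^2/45.$$
There are thus at most $45d^2\eta^2$ updates, so the stage ends with a round that makes none. By Lemma 10, a round that starts with $\|H-M\|\ge L/2$ makes an update with conditional probability at least $1-e^{-20d}$. The output therefore satisfies $\|H-M\|\le L/2$, except with probability $\delta+d^2e^{-20d}$, where $\delta$ is the parameter of Lemma 9.

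**All stages.** If $d=1$, the initial estimate suffices. Otherwise put $J=\lceil\log_{3/2}d\rceil$ and $\delta=1/(8J)$. Run stages with $L=\frac43(\frac32)^j\alpha$ for $j=J,\dots,1$. The final error is at most $\alpha$, except with probability $1/8+Jd^2e^{-20d}\le1/4$. The number of queries is at most
$$CJ\Big[Jd^2(1+d\eta^2)\log(2d)+(1+d^2\eta^2)W\Big]\le Cd^2\log^3(2d)\,e^{Cd\eta}.\qquad\blacksquare$$

### A.4 Estimating the gradient: proof of Lemma 6

Write $g=\nabla F(x)$. For $r>0$, decompose
$$\varphi(u):=\frac{f(x+ru)-f(x-ru)}{2r}=g^\top u+R(u)+\zeta(u),$$
where $R$ is the Taylor remainder of $F$ and $|\zeta|\le\nu/r$. The function $R$ is odd. It is $\rho r^2/2$-Lipschitz on $\mathbb B_1$, because
$$\|\nabla R(u)\|=\big\|\tfrac12\nabla F(x+ru)+\tfrac12\nabla F(x-ru)-g\big\|\le\rho r^2\|u\|^2/2.$$
Let $t_0=\frac12\sqrt{\log(2d)/(2d)}$ and $t\in[t_0,1/2]$. Draw independent uniform unit vectors $u_1,\dots,u_N$, where $N=\lceil8e^{4dt^2}(d\log(5/t)+3)\rceil$.

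**The sample detects every direction.** Represent a uniform unit vector as $z/\|z\|$ with $z$ Gaussian. The events $|z_1|\ge2t\sqrt d$ and $\sum_{j\ge2}z_j^2\le2d$ are independent, with probabilities at least $\frac14e^{-4dt^2}$ and $\frac12$. Together they imply $|z_1|/\|z\|\ge t$. So $\Pr(|v^\top u_i|\ge t)\ge\frac18e^{-4dt^2}$ for each unit $v$. A union bound over a $t/2$-net, of size at most $(5/t)^d$, shows that with probability at least $1-e^{-3}$,
$$\max_i|v^\top u_i|\ge t\|v\|/2\qquad\text{for all }v\in\mathbb R^d.\tag{8}$$

**The remainder is small on the sample.** Since $R$ is odd, it has mean zero. Since $t\ge t_0$, we have $\log(16N)\le Cdt^2$. By (F1), there is an absolute constant $C_1\ge1$ such that, with probability at least $7/8$,
$$\max_i|\varphi(u_i)-g^\top u_i|\le\tau:=\nu/r+C_1\rho r^2t.\tag{9}$$

**Fitting.** Start from $\hat g=(\varphi(e_j))_{j\le d}$, which satisfies $\|\hat g-g\|^2\le d\tau^2/t^2$. While some residual $b=\varphi(u_i)-\hat g^\top u_i$ has $|b|>3\tau$, replace $\hat g$ by $\hat g+bu_i$. Stop in any case after $\lceil d/t^2\rceil=O(d^2)$ updates.

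Under (9), each update reduces $\|\hat g-g\|^2$ by at least $|b|(|b|-2\tau)\ge3\tau^2$. So the loop ends with all residuals at most $3\tau$. By (8) and (9),
$$\|\hat g-g\|\le\frac{8\tau}t=\frac{8\nu}{rt}+8C_1\rho r^2.$$
Choose $r^2=\alpha/(16C_1\rho)$ and $t=\max\{t_0,16\nu/(r\alpha)\}$. The hypothesis ensures $t\le1/2$, and the error is at most $\alpha$. Since $e^{4dt_0^2}=\sqrt{2d}$, we have $N=O(d^2)\exp(Cd\rho\nu^2/\alpha^3)$. ∎

### A.5 Proof of the upper bound in Theorem 5

**Implementing step 1.** Apply Lemma 6 with $\alpha=\epsilon/3000$ and Lemma 7 with $\alpha=\gamma/3000$. Both hypotheses follow from $\nu\le c\sqrt{\epsilon^3/\rho}$, since $\gamma^3/\rho^2\ge\sqrt{\epsilon^3/\rho}$.

We amplify the success probability by the usual majority rule. Repeat each procedure $O(\log(T/\delta))$ times, and select an output within $2\alpha$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, more than half of the outputs are $\alpha$-accurate with probability at least $1-\delta/(2T)$. The selected one is then $3\alpha$-accurate. So with probability at least $1-\delta$, every estimate meets the requirement of Algorithm 1. The query and time bounds follow, with $\kappa$ as in (2).

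**Correctness.** On this event, any returned point is an $(\epsilon,\gamma)$-SOSP. It remains to show that the algorithm returns. We have $\epsilon=8\gamma s_0$ and $\rho s_0\le\gamma/8$. For $\|s\|\le s_0$, Taylor's theorem gives
$$F(x+s)-F(x)\le m(s)+\gamma s_0^2\big(\tfrac8{1000}+\tfrac1{2000}+\tfrac1{48}\big)\le m(s)+\frac{\gamma s_0^2}{32},$$
where $m(s)=\hat g^\top s+\frac12s^\top\hat Hs$. In step 2, $m(s)\le-\gamma s_0^2/4$. In step 4, $\hat H+\gamma I$ is positive definite and $s=\theta p$ with $0<\theta\le1$, so
$$m(s)=-(\theta-\theta^2/2)\,p^\top(\hat H+\gamma I)p-\tfrac\gamma2\|s\|^2\le-\tfrac\gamma2\|s\|^2.$$
Thus a move of length $s_0$ decreases $F$ by at least $7\gamma s_0^2/32$. A shorter move increases $F$ by at most $\gamma s_0^2/32$.

A shorter move has $s=p$, so $\hat g+\hat Hs=-\gamma s$ and
$$\|\nabla F(x+s)\|\le\gamma s_0+\frac{\epsilon+\gamma s_0}{1000}+\frac{\rho s_0^2}2\le\frac\epsilon4.$$
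The next iteration therefore either returns or uses step 2. Hence any two consecutive moves decrease $F$ by at least $6\gamma s_0^2/32=3\epsilon^2/(1024\gamma)$. Since $\lfloor T/2\rfloor>350\Delta\gamma/\epsilon^2$, making $T$ moves would decrease $F$ by more than $\Delta$. So the algorithm returns. ∎

## B Constructing Hard Functions

### B.1 A normalized instance

For $x\in\mathbb R^d$, let $y=y(x)\in[-\pi/2,\pi/2)^d$ be determined by $x-y\in\pi\mathbb Z^d$. Let $F_0(x)=\sum_i(1-\cos x_i)$. This function is $1$-gradient Lipschitz and $1$-Hessian Lipschitz, and
$$\|\nabla F_0(x)\|\ge\tfrac2\pi\|y\|.\tag{10}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a unit vector $v$ and $j\in\{1,2\}$, define
$$G_j(x)=\chi(\|y\|^2)\,(v^\top y)^j.$$
These functions vanish near the boundaries of the cells, so they are smooth on $\mathbb R^d$. By the product and chain rules, there is an absolute constant $K\ge1$ that bounds the operator norms of their first three derivatives and satisfies $\|\nabla G_2\|\le K|v^\top y|$. Set
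$$b=\frac1{10K},\qquad F_1=F_0-bG_1,\qquad F_2=F_0-G_2.$$
Both $F_1$ and $F_2$ are $2K$-gradient Lipschitz and $2K$-Hessian Lipschitz. They vanish at $0$ and take values in $[-1,2d+1]$.

Let $w_1(x)=\nabla F_0(x)/\|\nabla F_0(x)\|$, with $0/0=0$, and let $w_2(x)=y\,\mathbf 1\{\|y\|\le1\}$. Neither map depends on $v$.

**Lemma 11 (Solutions reveal $v$).**

1. If $\|\nabla F_1(x)\|\le b/2$, then $v^\top w_1(x)>b$.
2. If $x$ is a $(1/10,1/2)$-SOSP of $F_2$, then $|v^\top w_2(x)|>b$.

*Proof.* In the first case $\|\nabla F_0(x)\|\le b/2+bK\le0.15$, so $\|y\|<1/2$ by (10). There $\nabla G_1=v$, and thus $\|\nabla F_0(x)-bv\|\le b/2$. It follows that $v^\top w_1(x)\ge\sqrt3/2>b$.

In the second case, suppose $|v^\top w_2(x)|\le b$. Then $\|\nabla G_2(x)\|\le Kb=0.1$, so $\|\nabla F_0(x)\|\le0.2$ and again $\|y\|<1/2$. There $\nabla^2G_2=2vv^\top$, so $v^\top\nabla^2F_2(x)v\le-1$, a contradiction. ∎

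For $0\le\tau\le b$, let $f_j(x)=F_j(x)$ when $|v^\top w_2(x)|>\tau$, and $f_j(x)=F_0(x)$ otherwise. Then $\|f_j-F_j\|_\infty\le\tau^j$.

**Lemma 12.** Let $v$ be uniform on the sphere. An algorithm making at most $Q$ queries to $f_j$ outputs a point $x$ with $|v^\top w_j(x)|>b$ with probability at most $2(Q+1)e^{-d\tau^2/2}$.

*Proof.* Fix the algorithm's randomness and run it on $F_0$, for at most $Q$ queries. Its queries $x_i$ and its output $\hat x$ do not depend on $v$. By (F1), outside an event of probability $2(Q+1)e^{-d\tau^2/2}$, we have $|v^\top w_2(x_i)|\le\tau$ for all $i$ and $|v^\top w_j(\hat x)|\le\tau\le b$. By induction on the queries, the run on $f_j$ then receives the same answers and also outputs $\hat x$. ∎

### B.2 Scaling and proof of the lower bound in Theorem 5

Use the pair $\big(a_jF_j(x/s_j),\,a_jf_j(x/s_j)\big)$, where
$$s_1=K\sqrt{40\epsilon/\rho},\qquad s_2=5K\gamma/\rho,\qquad a_j=\rho s_j^3/(2K).$$
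The scaled objective is $\rho$-Hessian Lipschitz, $\rho s_j$-gradient Lipschitz and $(2d+1)a_j$-bounded. Its value at $0$ exceeds its infimum by at most $a_j$. Since $s_j\le C\gamma/\rho$, it belongs to the required class under (1).

Gradients scale by $a_j/s_j$ and Hessians by $a_j/s_j^2$. We have
$$a_1/s_1=2\epsilon/b,\qquad a_2/s_2\ge10\epsilon,\qquad a_2/s_2^2\ge2\gamma.$$
So if $x$ is an $(\epsilon,\gamma)$-SOSP of the $j$th scaled objective, part $j$ of Lemma 11 applies to $x/s_j$.

Take $\tau_j=(\nu/a_j)^{1/j}$, so that the scaled error is at most $\nu$. Since $a_j\ge\sqrt{\epsilon^3/\rho}$, we have $\tau_j\le b$ whenever $\nu\le b^2\sqrt{\epsilon^3/\rho}$. Finally, $\tau_1^2=\Theta(\rho\nu^2/\epsilon^3)$ and $\tau_2^2=\Theta(\rho^2\nu/\gamma^3)$. Choose the index $j$ with the larger $\tau_j$. Lemma 12 bounds the success probability by $2(Q+1)e^{-c\kappa}$. ∎

### B.3 Proof of the tolerance formula (3)

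Let $\bar\nu=\min\{\sqrt{k\epsilon^3/\rho},\,k\gamma^3/\rho^2\}$.

For $Q\ge CT^2d^4$ and $\delta=1/3$, the prefactor in the upper bound is at most $Q^{3/4}$. At $\nu=c'\bar\nu$ with $c'\le1$, we have $\kappa\le c'\log Q$ and $\nu\le c'\sqrt{\epsilon^3/\rho}$. For small $c'$, Algorithm 1 therefore succeeds within $Q$ queries. Hence $\nu^\star(Q)\ge c'\bar\nu$.

Conversely, suppose the error $\nu$ is tolerable with $Q$ queries. If $\nu\ge a_1$, then $a_1F_0(x/s_1)$ is a valid oracle for the first instance, whatever $v$ is. The output is then independent of $v$. By part 1 of Lemma 11 and the symmetry $v\mapsto-v$, it is correct with probability at most $1/2$. So $\nu<a_1=C\sqrt{\epsilon^3/\rho}$.

For a small absolute constant $c''$, the error $\nu'=c''\nu$ is thus tolerable and lies in the range of Section B.2. Its exponent $\kappa'$, given by (2), satisfies $\kappa'\le d$ and $2/3\le2(Q+1)e^{-c\kappa'}$. Hence $\kappa'\le Cdk$, which by (2) gives $\nu\le C\bar\nu$.

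All instances used here are $B$-bounded and $\ell$-gradient Lipschitz under (1), so the formula also holds for that subclass. ∎
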